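# A short proof of Catoni's theorem on optimal cooling schedules

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — We consider simulated annealing on a finite landscape with one ground state and one deepest trap, of depth $H>0$. The initial law charges every state, and the temperatures are non-increasing and bounded by a given $T_0$. Catoni proved that schedules maximizing the probability of the ground state at time $N$ satisfy $1/T_k\le H^{-1}\ln k+\hat B+k^{-\alpha}$ for large $k$ far from the horizon, with $\hat B$ explicit. He also proved that some almost optimal schedule begins on or above the curve $H^{-1}\ln k+\hat B$. We give a self-contained proof of both statements which uses no large deviations estimates. One eigenvector compares the chain with a two-state chain, along all schedules at once.

*Key words:* Simulated annealing, optimal cooling schedules, metastability, intertwining.

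RÉSUMÉ. — Nous redémontrons le théorème de Catoni sur le début des suites optimales de températures, pour un paysage fini non dégénéré, une loi initiale chargeant tous les états et des températures décroissantes bornées. Une comparaison avec une chaîne à deux états remplace les estimées de grandes déviations.

*Classification A.M.S.:* 60 J 10, 93 E 25.

## CONTENTS

1. Reduction to two states
2. The mass of the critical cycle and the law of the chain
3. Optimal schedules far from the horizon

## INTRODUCTION

The depth $H$ decides which schedules converge (Hajek [6]), and rough estimates give the best exponent of convergence (Catoni [5], Trouvé [13]). The additive constant in an optimal schedule is a finer matter. Optimal cooling has been computed in small models (Hoffmann and Salamon [8], Heskes, Slijpen and Kappen [7]). For general non-degenerate landscapes the result is theorems 4.1 and 4.2 of Catoni [4]. The only proof we know rests on the ninety pages of exit estimates in [3].

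We prove these two theorems at full strength as theorems 3.1 and 3.2. The argument also gives the law of the chain under critical logarithmic schedules, which is theorems 2.4 and 2.5 of [4]. No result of [3] or [4] is used.

The simplification comes from one observation. At fixed temperature, the slow eigenvector yields an exact two-state chain. The entries of the vectors involved are bounded, non-negative and algebraic in exponentials of $1/T$, so they can hardly increase during cooling. The exact identities therefore survive as inequalities, with small *relative* errors, however irregular the schedule is.

Several ingredients are borrowed. Two-state chains built from eigenfunctions appear in Kurtz and Swanson [10]; see [1] for intertwining in metastability. Proposition 1.4 is an elementary case of the analysis of Bovier, Eckhoff, Gayrard and Klein [2], with a path bound as in Holley and Stroock [9]. Lemma 1.3 is classical in the theory of Hardy fields [12], and the change of basis in proposition 1.7 follows Levinson [11]. From [4] we keep the density inequality (3), the variable $y^{-\delta}$, and the plan of splicing two schedules and following the difference of their laws.

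## 1. REDUCTION TO TWO STATES

We study the kernel at a fixed low temperature, then derive two estimates for products of kernels. The first has relative errors and concerns the slow motion. The second has absolute errors and says that all other motions are forgotten.

### 1.1. The landscape

Let $q$ be a symmetric irreducible Markov kernel on a finite set $E$, and let $U$ be an energy with $\min U=0$. For $\beta=1/T$, the Metropolis kernel is
$$P_\beta(i,i')=q(i,i')e^{-\beta(U_{i'}-U_i)^+},\qquad i'\ne i.$$
It is reversible for the probability $\pi_\beta\propto e^{-\beta U}$. The value $\beta=\infty$ is allowed, and is always understood as a limit.

An edge is a pair with $q(i,i')>0$, and its height is $U_i\vee U_{i'}$. A cycle is a singleton or a connected component of a set $\{U\le h\}$. Its depth is the positive part of the difference between the least energy of its outside neighbours and its own least energy.

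DEFINITION 1.1. — *The landscape is non-degenerate if $U$ vanishes at a single state $f$ and if, among the cycles avoiding $f$, the greatest depth $H>0$ is attained by a single cycle $\Gamma$.*

We assume this throughout. Let $S\in[0,H)$ bound the depths of the other cycles avoiding $f$. Put $u=\min_\Gamma U$, $F=\{i\in\Gamma:U_i=u\}$, $m=|F|$ and $\delta=H/u$. Fix $g\in F$, and let $\nu$ be the uniform law on $F$.

The component of $i$ in $\{U\le U_i+S\}$ is $E$ or has depth greater than $S$. Hence
$$\text{each state } i \text{ is joined to } \{f,g\} \text{ within } \{U\le U_i+S\}.\tag{1}$$
The cycle $\Gamma$ is a component of $\{U<H+u\}$. The component of $\{U\le H+u\}$ containing it is $E$ or has depth greater than $H$, so it contains $f$. The following constant is therefore positive.

DEFINITION 1.2. — *Let*
$$\mathcal C=\min_v\ \tfrac12\sum_{U_i\vee U_{i'}=H+u}q(i,i')(v_i-v_{i'})^2,\tag{2}$$
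*where $v_f=0$, $v_g=1$, and $v$ is constant along edges of height less than $H+u$. Put $\tilde q=\mathcal Cm^{-1-\delta}$ and $\kappa=m^\delta\tilde q$.*

By Dirichlet's principle, $\mathcal C$ is the effective conductance written $q(\Gamma)K(2,1)$ in [4]. Thus $\tilde q$ is the constant of [4, (7)].

Fix $\beta_0=1/T_0>0$ and an initial law $\mu_0\ge\gamma>0$. A *schedule* is a non-decreasing sequence $\beta_1,\beta_2,\dots$ in $[\beta_0,\infty]$. A time subscript $n$ stands for $\beta_n$, so the law of the chain is $\mu_n=\mu_{n-1}P_n$. While $\beta_n<\infty$, reversibility shows that the density $r_n=e^{\beta_nU}\mu_n$ satisfies
$$r_n=P_n\big(e^{(\beta_n-\beta_{n-1})U}r_{n-1}\big)\ge P_nr_{n-1}.\tag{3}$$
In particular $r_n\ge\gamma$.

Functions carry the supremum norm and measures the $\ell^1$ norm. The positive constants $c,C$ and the exponent $\omega$ may change from line to line. Unless otherwise stated, they depend only on the landscape, $\beta_0$ and $\gamma$.

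### 1.2. Dependence on the temperature

Let $\mathcal K$ be the set of germs at $+\infty$ of real analytic functions of $\beta$ that are algebraic over the ring of finite sums $\sum c_je^{t_j\beta}$, with $c_j,t_j$ real.

LEMMA 1.3. — *(i) $\mathcal K$ is a field. If the roots of a polynomial over $\mathcal K$ are real for large $\beta$, they lie in $\mathcal K$. Each non-zero $\varphi\in\mathcal K$ is eventually monotone, and satisfies $\varphi\sim c_0e^{t\beta}$ and $\varphi'/\varphi\to t$ for some $c_0\ne0$ and some $t$.*

*(ii) Let $\varphi\in\mathcal K$ be bounded, and put $\varepsilon_\beta=e^{-a\beta}$ with $a>0$ small enough. For large $\beta$ and all $\beta'\in[\beta,\infty]$,*
$$|\varphi(\beta')-\varphi(\beta)|\le\varepsilon_\beta-\varepsilon_{\beta'},\qquad\text{and}\qquad \varphi(\beta')\le e^{\varepsilon_\beta-\varepsilon_{\beta'}}\varphi(\beta)\ \text{ if }\varphi\ge0.\tag{4}$$

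*Proof.* — Analytic germs form an integral domain, so $\mathcal K$ is a ring. A non-zero $\varphi\in\mathcal K$ divides the constant term of its minimal equation, which is a non-zero exponential sum. Thus $\varphi$ has no large zeros, and $1/\varphi\in\mathcal K$. Differentiating the equation gives $\varphi'\in\mathcal K$. Every element is therefore eventually monotone and has a limit in $[-\infty,\infty]$.

No term of the minimal equation can dominate all the others, so two terms have a ratio with a finite non-zero limit. This gives $\varphi\sim c_0e^{t\beta}$, and the limit of $\varphi'/\varphi$ must be $t$. An irreducible polynomial over $\mathcal K$ has non-zero discriminant, so its roots are eventually simple, hence analytic.

For (ii) and small $a$, both functions $\varepsilon_\beta\pm(\varphi-\varphi(\infty))$ are eventually positive and tend to $0$. Being monotone, they decrease, which is the first inequality. If $\varphi\ge0$ and $\varphi(\infty)=0$, then $\varphi$ is itself non-increasing. If $\varphi(\infty)>0$, apply the first inequality to $2\varphi/\varphi(\infty)$.

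*End of the proof of lemma 1.3.*

Let $\lambda=\lambda^{(2)}\le\lambda^{(3)}\le\dots\le\lambda^{(|E|)}$ be the non-zero eigenvalues of $I-P_\beta$. They are real, so they lie in $\mathcal K$, and a basis of eigenvectors can be chosen in $\mathcal K^E$.

PROPOSITION 1.4. — *For large $\beta$ we have $\lambda^{(3)}\ge ce^{-S\beta}$. There is $\phi\in\mathcal K^E$ with $0\le\phi\le1$ such that, with $p=\pi(\phi)$,*
$$P\phi=(1-\lambda)\phi+\lambda p,\qquad \lambda\sim\kappa e^{-H\beta},\qquad p\sim me^{-u\beta}.\tag{5}$$
*The limit $\chi$ of $\phi$ is $0$ at $f$ and $1$ on $\Gamma$. The laws $\nu^0=(1-\phi)\pi/(1-p)$ and $\nu^1=\phi\pi/p$ tend to the point mass at $f$ and to $\nu$, respectively.*

*Proof.* — Put $\langle v,v'\rangle=\sum_i e^{-\beta U_i}v_iv'_i$ and $\mathcal E(v,v')=\langle v,(I-P)v'\rangle$. This is the Dirichlet form with conductances $w(i,i')=q(i,i')e^{-\beta(U_i\vee U_{i'})}$. Cauchy–Schwarz along the paths (1) gives
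$$\langle v,v\rangle\le Ce^{S\beta}\mathcal E(v,v)\qquad\text{if }v_f=v_g=0.\tag{6}$$
The bound on $\lambda^{(3)}$ follows by min-max. Let $G$ be the Green matrix of the chain killed at $\{f,g\}$, extended by $0$. By (6), $G(i,i')\le G(i',i')\le Ce^{S\beta}$. The test function $1_\Gamma$ gives $\lambda\le Ce^{-H\beta}$, so $\lambda G\to0$.

Let $\chi_\beta(i)$ be the probability of reaching $g$ before $f$ from $i$. Then $\chi_\beta\in\mathcal K^E$; call its limit $\chi$. It minimizes $\mathcal E(v,v)$ under $v_f=0$, $v_g=1$. The minimum, denoted $\operatorname{cap}$, is at most $\mathcal E(1_\Gamma,1_\Gamma)\le Ce^{-(H+u)\beta}$. Harmonicity gives
$$\mathcal E(v,\chi_\beta)=(v_g-v_f)\operatorname{cap}\qquad\text{for all }v.\tag{7}$$
Taking for $v$ the indicators of upper level sets of $\chi_\beta$ shows that $w(i,i')|\chi_\beta(i)-\chi_\beta(i')|\le\operatorname{cap}$ on every edge. This has two consequences.

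First, $\chi$ is admissible in (2), and in particular equals $1$ on $\Gamma$. Hence $\liminf e^{(H+u)\beta}\operatorname{cap}\ge\mathcal C$. Testing with a minimizer of (2) gives the reverse bound, so $\operatorname{cap}\sim\mathcal Ce^{-(H+u)\beta}$.

Second, if $i\notin\Gamma$ and $U_i\le u$, the path (1) stays below $H+u$ and must end at $f$. Then $e^{-\beta U_i}\chi_\beta(i)\le Ce^{-(u+H-S)\beta}$. It follows that
$$e^{\beta(u-U)}\chi_\beta\longrightarrow1_F.\tag{8}$$

Now let $v$ be an eigenvector for $\lambda$. We have $v=v_f+(v_g-v_f)\chi_\beta+\lambda Gv$. The matrix $\mathcal R=(I-\lambda G)^{-1}$ is self-adjoint, has non-negative entries, and tends to $I$. If $v_g=v_f$, then $v=v_f\mathcal R1$ has constant sign, contradicting $\pi(v)=0$. So we may normalize $v_f=-t$ and $v_g=1-t$, which gives
$$v=\mathcal R\chi_\beta-t\mathcal R1 .$$
From $\langle v,1\rangle=0$ and (8) we get $t=\langle\chi_\beta,\mathcal R1\rangle/\langle1,\mathcal R1\rangle\sim me^{-u\beta}$. Thus $v\to\chi$ and $\min v\sim-t$. By (7) and (8), $\lambda=\operatorname{cap}/\langle v,\chi_\beta\rangle\sim\kappa e^{-H\beta}$.

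Take $\phi=(v-\min v)/(\max v-\min v)$. Then $p\sim t$, and $\nu^1(i)\to1/m$ for each $i\in F$. The remaining assertions follow.

*End of the proof of proposition 1.4.*

LEMMA 1.5. — *There is a bounded matrix $Y_\beta$ over $\mathcal K$, with invertible limit, such that for large $\beta$*
$$Y^{-1}PY=\operatorname{diag}(1,\,1-\lambda,\,Q),\qquad \|Q\|_1\le1-c\lambda^{(3)},$$
*where $\|\cdot\|_1$ is the maximal absolute column sum. The first two columns of $Y_\infty$ are $1$ and $\chi$. The others span $\{v:v_f=\nu(v)=0\}$.*

*Proof.* — Orthonormalize the eigenvectors of $\lambda^{(3)},\lambda^{(4)},\dots$, in this order, for the *Euclidean* scalar product. The resulting vectors $e_3,e_4,\dots$ lie in $\mathcal K^E$ and are annihilated by $\nu^0$ and $\nu^1$. The matrix $L_s$ of $I-P$ on $\operatorname{span}(e_3,\dots,e_s)$ is upper triangular, with diagonal entries in $[0,\lambda^{(s)}]$.

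We claim that $\|L_s\|\le C\lambda^{(s)}$. Otherwise $L_s/\|L_s\|$ tends along a sequence to a non-zero nilpotent matrix $L$. The matrices $e^{-tL_s}$, $t\ge0$, are restrictions of stochastic matrices, so they are uniformly bounded. Then $e^{-tL}$ is a bounded non-constant polynomial in $t\ge0$, which is absurd.

Next, $-1$ is not an eigenvalue of $P_\infty$. Suppose $P_\infty v=-v\ne0$ and $|v_i|$ is maximal. Then $v_{i'}=-v_i$ whenever $P_\infty(i,i')>0$. So $P_\infty(i,i)=0$, no move from $i$ is rejected, and $|v|$ is maximal at all neighbours of $i$. This propagates to $f$, contradicting $P_\infty(f,f)=1$.

Hence $|1-\lambda^{(s)}|\le1-c\lambda^{(s)}$. Take as columns of $Y$ the vectors $1$, $\phi-p$ and $\tau^se_s$, for a small constant $\tau>0$. In the column of $Q$ belonging to $e_s$, the off-diagonal entries have total size $O(\tau\lambda^{(s)})$. This gives the bound on $Q$. The description of $Y_\infty$ follows from proposition 1.4.

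*End of the proof of lemma 1.5.*

We now fix $a>0$ small and $b_0\ge\beta_0$ large. For $\beta\ge b_0$ we require that (4) hold for $\lambda e^{H\beta}$, $pe^{u\beta}$ and the entries of $\phi,\nu^0,\nu^1,Y$, and that
$$\lambda\le\varepsilon_\beta^2\lambda^{(3)},\qquad \lambda,\,p\le\varepsilon_\beta\le\tfrac12 .$$
The convergences and equivalences of proposition 1.4 then hold with errors $O(\varepsilon_\beta)$.

### 1.3. Products along a schedule

Put $\nu^y=(1-y)\nu^0+y\nu^1$, $x_n=\mu_n(\phi_n)$ and $\theta_{j,n}=\prod_{j<l\le n}(1-\lambda_l)$. The two-state chain is the recursion
$$y_l=(1-\lambda_l)y_{l-1}+\lambda_lp_l.\tag{9}$$

PROPOSITION 1.6. — *Let $b_0\le b\le\beta_{j+1}$, and let $y$ solve (9) from $y_j\in[0,1]$. For $n>j$ and $t>0$,*
$$\mu_j\ge t\,\nu_b^{y_j}\ \Longrightarrow\ \mu_n\ge te^{-\varepsilon_b}\nu_n^{y_n},\qquad\qquad \mu_j(\phi_b)\le y_j\ \Longrightarrow\ x_n\le e^{\varepsilon_b}y_n .$$

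*Proof.* — By (5) and reversibility, $\nu_l^{y_{l-1}}P_l=\nu_l^{y_l}$ and $x_l=(1-\lambda_l)\mu_{l-1}(\phi_l)+\lambda_lp_l$. By (4),
$$\nu_{l-1}^y\ge e^{\varepsilon_l-\varepsilon_{l-1}}\nu_l^y,\qquad \phi_l\le e^{\varepsilon_{l-1}-\varepsilon_l}\phi_{l-1}.$$
Iterate, with $b$ in place of $\beta_j$. The exponents telescope.

*End of the proof of proposition 1.6.*

Define $\Pi_\theta v=v_f+\theta(\nu(v)-v_f)\chi$.

PROPOSITION 1.7. — *If $b_0\le b\le\beta_{j+1}$ and $\sum_{j<l\le n}\lambda_l\ge\varepsilon_b$, then both $P_{j+1}\cdots P_n$ and $P_n\cdots P_{j+1}$ equal $\Pi_{\theta_{j,n}}+O(\varepsilon_b)$.*

*Proof.* — Write each factor as in lemma 1.5. The block diagonal factors have norm at most $1$. Between two of them stands $Y_l^{-1}Y_{l\pm1}=I+O(|\varepsilon_l-\varepsilon_{l\pm1}|)$, and these errors sum to $O(\varepsilon_b)$. The product of the blocks $Q_l$ has norm at most $\exp(-c\sum\lambda_l^{(3)})\le e^{-c/\varepsilon_b}$. Up to $O(\varepsilon_b)$, either product is therefore $Y_\infty\operatorname{diag}(1,\theta_{j,n},0)Y_\infty^{-1}=\Pi_{\theta_{j,n}}$.

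*End of the proof of proposition 1.7.*

## 2. THE MASS OF THE CRITICAL CYCLE AND THE LAW OF THE CHAIN

We first bound the speed at which any schedule can empty $\Gamma$. We then compute the law under logarithmic schedules, one of which attains this speed.

### 2.1. A bound valid for all schedules

The function $\psi(s)=\delta s^\delta(1-s)^+$ increases up to $s_*=\delta/(1+\delta)$, where it has its maximum $s_*^{1+\delta}$, and $\psi''(s_*)<0$. Put
$$D=\tilde q\,\psi(s_*),\qquad \hat y_n=(Dn)^{-1/\delta},\qquad \hat\beta_n=\frac1H\ln\frac{m^\delta\tilde q\,n}{1+\delta^{-1}} .$$
Note that $me^{-u\hat\beta_n}=s_*\hat y_n$. Finally put $A=\max U+4a$.

PROPOSITION 2.1. — *Let $b$ be large enough. For every schedule there is a time $j\le\infty$ with the following property. Put $y_l=e^{-Ab}$ for $l\le j$, and let $y$ follow (9) afterwards. Then $\beta_l>b$ for $l\ge j$, and*
$$\mu_l(\Gamma)\ge(1-C\varepsilon_b)y_l\ \ (l\ge0),\qquad \mu_l\ge(1-C\varepsilon_b)\nu_l^{y_l}\ \ (l\ge j),\tag{10}$$
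$$y_l^{-\delta}-y_{l-1}^{-\delta}\le(1+C\varepsilon_b)\,\tilde q\,\psi(p_l/y_l)\qquad(l>j).\tag{11}$$
*In particular, for all $l$,*
$$y_l^{-\delta}\le e^{\delta Ab}+(1+C\varepsilon_b)Dl.\tag{12}$$

*Proof.* — Write $\varepsilon=\varepsilon_b$. Let $j_0$ be the last time with $\beta_{j_0}\le b$. Let $j_1$ be the first time with $\theta_{j_0,j_1}\le\varepsilon$, and $j$ the first with $\theta_{j_1,j}\le\varepsilon$. If one of these times does not exist, put $j=\infty$.

For $l\le j_0$, (3) gives $\mu_l\ge\gamma e^{-b\max U}$ at every state. For $j_0<l\le j$ we have $\theta_{j_0,l}\ge\varepsilon^2/4$. Proposition 1.6, started from the value $1$ at time $j_0$, then gives
$$\mu_l\ge\tfrac18\gamma e^{-b\max U}\varepsilon^2\,\nu_l^1\ge\varepsilon^{-1}e^{-Ab}\nu_l^1.\tag{13}$$
This proves the first part of (10) up to time $j$.

Suppose $j<\infty$. Then $\lambda_j>0$, so $\beta_j<\infty$. Proposition 1.7 on $(j_0,j_1]$ gives $\mu_{j_1}(f)\ge1-C\varepsilon$. Applied to the reversed product on $(j_1,j]$, together with (3), it gives
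$$r_j\ge\mu_{j_1}(f)\,P_j\cdots P_{j_1+1}1_f\ge1-C\varepsilon .$$
Thus $\nu_j^0\le(1+C\varepsilon)\mu_j$. With (13) we get $\nu_j^{y_j}\le(1+C\varepsilon)\mu_j$, and proposition 1.6 yields (10).

For $l>j$, convexity and (9) give
$$y_l^{-\delta}-y_{l-1}^{-\delta}\le\delta y_l^{-1-\delta}(y_{l-1}-y_l)=\delta y_l^{-1-\delta}\frac{\lambda_l}{1-\lambda_l}(y_l-p_l).$$
Since $\lambda_l/(1-\lambda_l)=\tilde q\,p_l^\delta(1+O(\varepsilon))$, this proves (11).

*End of the proof of proposition 2.1.*

Taking $e^{\delta Ab}=\sqrt n$ gives theorem 1.12 of [4] for our initial laws.

COROLLARY 2.2. — *If $\mu_0\ge\gamma$, every schedule satisfies $\mu_n(\Gamma)\ge(1-Cn^{-\omega})\hat y_n$.*

### 2.2. Logarithmic schedules

Consider a schedule with
$$\beta_n=H^{-1}\ln n+B+O(n^{-\alpha}),\qquad\alpha>0,\tag{14}$$
and put $\ell=\kappa e^{-HB}$. In this subsection and the next, constants also depend on $B$, $\alpha$ and the bound in (14).

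THEOREM 2.3. — *Assume (14) with $\ell>1/\delta$, and put $\rho=\ell/(\ell-1/\delta)$. Uniformly over all initial laws,*
$$x_n=\rho p_n\big(1+O(n^{-\omega})\big),\qquad r_n=1+(\rho-1)\chi+O(n^{-\omega}).$$

For $\hat\beta$ we have $\ell=\rho=1+1/\delta$, so $x_n=\hat y_n(1+O(n^{-\omega}))$. The density with respect to equilibrium stays bounded, but it tends to $1+1/\delta$ on $\Gamma$.

*Proof.* — The kernels are irreducible and $P_\beta(f,f)>0$. After a bounded time the law is therefore bounded below, and we apply the preceding results from that time on.

We have $\lambda_n=\ell n^{-1}(1+O(n^{-\omega}))$, so $\theta_{j,n}\le C(j/n)^\ell$. The sequence $z_n=\rho me^{-uB}n^{-1/\delta}$ satisfies (9) up to an error $O(z_nn^{-1-\omega})$. Put $\sigma=(\ell-1/\delta)/(2\ell)$. Summing the errors, any solution of (9) started in $[0,1]$ at a large time $j\le n^\sigma$ satisfies $y_n=z_n(1+O(n^{-\omega}))$.

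Starting from the value $1$ at $j=\lfloor n^\sigma\rfloor$, proposition 1.6 gives
$$(1-C\varepsilon_n)\mu_n(\Gamma)\le x_n\le(1+Cn^{-\omega})z_n.$$
Next apply proposition 2.1 with $e^{\delta Ab}=n^{\sigma/2}$. For $l\le j$ we have $e^{-Ab}/2\le\mu_l(\Gamma)\le Cl^{-1/\delta}$, so $j\le Cn^{\sigma/2}$. Hence $\mu_n\ge(1-Cn^{-\omega})\nu_n^{z_n}$. Together the two bounds give the estimate for $x_n$, as well as $r_n(f)=1+O(n^{-\omega})$ and $\nu(r_n)=\rho+O(n^{-\omega})$.

Let $k=n-\lceil n^{1-\omega}\rceil$ with $\omega$ small. Then $\beta_n-\beta_k=O(n^{-\omega})$ and $\varepsilon_k\le\sum_{k<l\le n}\lambda_l\le Cn^{-\omega}$. By (3) and proposition 1.7,
$$r_n=\Pi_1r_k+O(n^{-\omega}\|r_k\|).\tag{15}$$
Here $\Pi_1r_k=1+(\rho-1)\chi+O(n^{-\omega})$. So $\|r_n\|\le C+\frac12\|r_k\|$ for large $n$, and $r_n$ is bounded by induction. Now (15) is the claim.

*End of the proof of theorem 2.3.*

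### 2.3. Beyond the critical value of B

This subsection is not used in section 3.

THEOREM 2.4. — *Assume (14) with $\ell<1/\delta$. There are exponents $W_i\in[0,U_i]$, depending only on the landscape and $B$, such that for every initial law $e^{\beta_nW_i}\mu_n(i)$ has a finite positive limit. On $\Gamma$ we have $W_i=U_i-u+\ell H<U_i$.*

*Proof.* — Fix a large $j$ and put $\Theta_n=\theta_{j,n}\sim cn^{-\ell}$. By proposition 1.6, $x_n\ge c\Theta_n$, and for $j<k<n$,
$$x_n/\Theta_n\le e^{\varepsilon_k}\Big(x_k/\Theta_k+\sum_{l>k}\lambda_lp_l/\Theta_l\Big).$$
The series converges, so $x_n/\Theta_n$ has a finite positive limit. Thus $\rho_n=x_n/p_n\sim Le^{(u-\ell H)\beta_n}$ for some $L>0$.

Take $k$ as in (15), which holds for every $B$. Since $\nu(r_k)\le C\rho_k$, induction gives $\|r_n\|\le C\rho_n$, and then $r_n=\nu(r_k)\chi+o(\rho_n)$. As $\rho_n\sim\nu_n^1(r_n)$, we obtain $r_n(g)\sim\rho_n$. Proposition 1.7 also gives $r_n(f)\to1$.

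For $k\le l\le n$, put $h_l=1+(\rho_n-1)\chi_{\beta_l}$. It is $P_l$-harmonic off $\{f,g\}$, and $h_l/h_{l-1}=e^{O(\beta_l-\beta_{l-1})}$ by lemma 1.3. Fix $\eta\in(0,1)$ and a large constant $C_1$. Let $d_l$ be either of the functions
$$\big(r_l-(1+\eta)e^{C_1(\beta_l-\beta_k)}h_l\big)^+,\qquad \big((1-\eta)e^{-C_1(\beta_l-\beta_k)}h_l-r_l\big)^+ .$$
For large $n$, $d_l$ vanishes at $f$ and $g$. Elsewhere (3) gives $d_l\le e^{C(\beta_l-\beta_{l-1})}P_ld_{l-1}$.

By (6) and Perron–Frobenius, the killed kernel has norm at most $1-ce^{-S\beta_l}$ for $\langle\cdot,\cdot\rangle$, and the weights of this scalar product decrease with $l$. Taking $\omega<1-S/H$, we get $\|d_n\|\le Cn^C\exp(-cn^{1-\omega-S/H})\to0$. Hence $r_n\sim1+\rho_n\chi_{\beta_n}$ at every state. Lemma 1.3, applied to the entries of $\chi_\beta$, supplies the exponents.

*End of the proof of theorem 2.4.*

## 3. OPTIMAL SCHEDULES FAR FROM THE HORIZON

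For a horizon $N$, let $V_N$ be the minimum of $\mu_N(E\setminus\{f\})$ over all schedules. A schedule attaining it is called *optimal*, and it may depend on $N$. Theorem 2.3 shows that $V_N\le CN^{-\omega}$.

A schedule that cools too early leaves too much mass in $\Gamma$. If enough time remains, the final error feels this excess and almost nothing else, so the schedule can be improved.

THEOREM 3.1. — *Let the landscape be non-degenerate and $\mu_0\ge\gamma$. There are positive constants $K$, $c$ and $\alpha\le1/H$ such that every optimal schedule of horizon $N$ satisfies*
$$\beta_k\le\frac1H\ln\frac{m^\delta\tilde q\,k}{1+\delta^{-1}}+k^{-\alpha}\tag{16}$$
*at each time $k\in[K,N]$ for which either*

*(i) $\beta_k<\infty$ and $\sum_{l=k+1}^Ne^{-H\beta_l}\ge e^{-\alpha\beta_k}$, or*

*(ii) $k\le cV_N^{-\delta}$.*

*In particular, for each $k\ge K$, the upper limit of $\beta_k$ as $N\to\infty$ satisfies (16).*

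Put $\tilde\beta_l=\beta_0\vee(\hat\beta_l+l^{-\alpha})$. This sequence is non-decreasing because $\alpha\le1/H$.

THEOREM 3.2. — *Under the same assumptions, let $N$ be large and let $\beta$ be optimal. There is a time $J\in[cV_N^{-\delta},N]$ such that*
$$(\tilde\beta_1,\dots,\tilde\beta_J,\beta_{J+1},\dots,\beta_N)$$
*is a schedule whose probability of missing $f$ at time $N$ is at most $V_N+V_N^{1+\omega}$. For each fixed $k$, its $k$-th term is at least $\hat\beta_k$ once $N$ is large.*

*Proof of theorem 3.1.* — We begin with case (i). Take the sequence $y$ of proposition 2.1 with $e^{\delta Ab}=\sqrt k$. Fix $\omega\le1/2$ so that $\varepsilon_b$, $\varepsilon_{\hat\beta_k}$ and the errors of theorem 2.3 at time $k$ for the schedule $\beta_0\vee\hat\beta$ are $O(k^{-\omega})$. Choose
$$\alpha<\min(\omega/4,\ H\omega/4,\ a,\ 1/H),$$
and an integer $R$ with $(R-1)a/H>\omega+1/\delta$.

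Suppose that (16) fails for a large $k$. Put
$$\eta=k^{-\omega/4},\qquad n=k+\lfloor H\eta k/2\rfloor,\qquad\varepsilon=\varepsilon_{\beta_k}\le Ck^{-a/H}.$$
Then $\beta_k\ge\hat\beta_k+\eta\ge\hat\beta_n+\eta/2$.

*Step 1. Enough time remains.* The times in $(k,n]$ contribute at most
$$(n-k)e^{-H\beta_k}\le C\eta k^{\alpha/H}e^{-\alpha\beta_k}\le\tfrac12e^{-\alpha\beta_k}$$
to the sum in (i). So $n<N$ and $\sum_{n<l\le N}\lambda_l\ge ce^{-\alpha\beta_k}$, which is much larger than $\varepsilon$ because $\alpha<a$.

Each of these $\lambda_l$ is at most $\varepsilon$. We can therefore cut $(n,N]$ at times $n=n_0<\dots<n_M=N$, with $M>R$, so that $\sum\lambda_l\in[\varepsilon,3\varepsilon]$ on each block. By proposition 1.7, the product of the kernels over each block is $\Pi_1+O(\varepsilon)$.

*Step 2. The excess in $\Gamma$.* By (12), $y_l\ge(1-Ck^{-\omega})\hat y_l$ for $l\ge k$. For $k<l\le n$ we also have $p_l\le(1+Ck^{-\omega})e^{-u\eta/2}s_*\hat y_l$. Hence $p_l/y_l\le s_*(1-c\eta)$, and $\psi(p_l/y_l)\le(1-c\eta^2)\psi(s_*)$.

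There are at least $c\eta k$ such times, and $k^{-\omega}=\eta^4$. Summing (11) therefore gives
$$y_n\ge(1+c\eta^3)\hat y_n.$$

Let $\beta'$ equal $\beta_0\vee\hat\beta$ up to time $n$ and $\beta$ afterwards. It is a schedule, since $\hat\beta_n\le\beta_k$. Denote its laws by $\mu'_l$, and put $\Delta_s=\mu_{n_s}-\mu'_{n_s}$.

For $l>n$ we have $p_l\le\hat y_n$. So theorem 2.3 and proposition 1.6 give $\mu'_l(\phi_l)\le(1+Ck^{-\omega})\hat y_n$. For $n<l\le n_R$, on the other hand, (10) gives
$$\mu_l(\phi_l)\ge(1-Ck^{-\omega})\theta_{n,l}\,y_n\ge(1-Ck^{-\omega})y_n.$$
Consequently
$$\Delta_s(\phi_{n_s})\ge c\eta^3\hat y_n>0,\qquad1\le s\le R.\tag{17}$$

*Step 3. What the horizon sees.* Suppose that $\|h\|\le2$ and $\nu(h)-h_f\ge1/2$. The product over one block maps $h$ to
$$h_f+(\nu(h)-h_f)\big(\chi+O(\varepsilon)\big).$$
The function $\chi+O(\varepsilon)$ again satisfies both conditions, and the constant in $O(\varepsilon)$ does not depend on $h$. The function $1_{E\setminus\{f\}}$ satisfies them too. By backward induction, for $s<M$,
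$$P_{n_s+1}\cdots P_N1_{E\setminus\{f\}}=\text{constant}+c_s\big(\chi+O(\varepsilon)\big),\qquad c_s>0.$$
The measure $\Delta_s$ has total mass $0$. By optimality, its integral against this function is at most $0$. Therefore
$$\Delta_s(\chi)\le C\varepsilon\|\Delta_s\|.\tag{18}$$

*Step 4. The contradiction.* Since $\phi_{n_s}=\chi+O(\varepsilon)$, (17) and (18) give $|\Delta_s(\chi)|\le C\varepsilon\|\Delta_s\|$ for $1\le s\le R$. Now $\|\Delta_s\Pi_1\|=2|\Delta_s(\chi)|$, so $\|\Delta_{s+1}\|\le C\varepsilon\|\Delta_s\|$. With (17),
$$ck^{-3\omega/4-1/\delta}\le\|\Delta_R\|\le2(C\varepsilon)^{R-1}\le Ck^{-(R-1)a/H}.$$
By the choice of $R$, this is false for large $k$. Case (i) is proved.

For case (ii), write $V=V_N$. We may assume that $V$ is small, since otherwise (ii) is empty for small $c$. Now take $y$ from proposition 2.1 with $e^{-Ab}=\sqrt V$.

If (16) fails at some $k\ge K$, case (i) gives $\sum_{k<l\le N}e^{-H\beta_l}\le1$. Hence $\theta_{k-1,N}\ge c$, and
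$$V\ge\mu_N(\Gamma)\ge y_N/2\ge c\,y_{k-1}.\tag{19}$$
By (12), $V^{-\delta}\le CV^{-\delta/2}+Ck$. Thus $k>cV^{-\delta}$.

*End of the proof of theorem 3.1.*

*Proof of theorem 3.2.* — Keep the last choice of $b$ and $y$, with the corresponding time $j$. Let $J$ be the least integer in $[K,N]$ such that $\beta_l>\tilde\beta_l$ for all $l\in(J,N]$. The spliced sequence is then a schedule.

We have $y_J\le CV$, by (19) at $k=J+1$, or directly if $J=N$. Hence $J>j$, and (12) gives
$$J\ge cV^{-\delta},\qquad y_J\ge(1-CV^\omega)\hat y_J .$$
In particular $J>K$, so $\beta_J\le\tilde\beta_J$ by minimality. Using (10), then (4), then the two bounds on $y_J$, we find
$$\mu_J\ge(1-CV^\omega)\,\nu^{\hat y_J}_{\tilde\beta_J}.$$

The density of $\nu^{\hat y_J}_{\tilde\beta_J}$ with respect to $e^{-\tilde\beta_JU}$ is $1+\chi/\delta+O(J^{-\omega})$. By theorem 2.3, the same is true of the law $\tilde\mu_J$ of the spliced chain. Therefore $\tilde\mu_J\le(1+CV^\omega)\mu_J$ at every state. The two chains use the same kernels after time $J$, so this inequality persists up to time $N$. Decreasing $\omega$ absorbs the constant.

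*End of the proof of theorem 3.2.*

## CONCLUSION

Propositions 1.6 and 1.7 replace all the exit estimates used in [4]. The first turns the constant in the optimal schedule into the maximization of $s^\delta(1-s)$. The second shows that a distant horizon sees only the slow mode.

As in [4], the bound on exactly optimal schedules is one-sided, and the matching lower bound is obtained only for almost optimal ones. The behaviour close to the horizon and the case of degenerate landscapes are not treated here.

## REFERENCES

[1] L. Avena, F. Castell, A. Gaudillière and C. Mélot, *Approximate and Exact Solutions of Intertwining Equations through Random Spanning Forests*, preprint, 2017.

[2] A. Bovier, M. Eckhoff, V. Gayrard and M. Klein, Metastability and Low Lying Spectra in Reversible Markov Chains, *Commun. Math. Phys.*, Vol. **228**, 2002, pp. 219-255.

[3] O. Catoni, Sharp Large Deviations Estimates for Simulated Annealing Algorithms, *Ann. Inst. Henri Poincaré, Prob. Stat.*, Vol. **27**, 1991, pp. 291-383.

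[4] O. Catoni, Applications of Sharp Large Deviations Estimates to Optimal Cooling Schedules, *Ann. Inst. Henri Poincaré, Prob. Stat.*, Vol. **27**, 1991, pp. 463-518.

[5] O. Catoni, Rough Large Deviation Estimates for Simulated Annealing: Application to Exponential Schedules, *Ann. Prob.*, Vol. **20**, 1992, pp. 1109-1146.

[6] B. Hajek, Cooling Schedules for Optimal Annealing, *Math. Oper. Res.*, Vol. **13**, 1988, pp. 311-329.

[7] T. Heskes, E. Slijpen and B. Kappen, Cooling Schedules for Learning in Neural Networks, *Phys. Rev. E*, Vol. **47**, 1993, p. 4457.

[8] K. H. Hoffmann and P. Salamon, The Optimal Simulated Annealing Schedule for a Simple Model, *J. Phys. A*, Vol. **23**, 1990, p. 3511.

[9] R. Holley and D. Stroock, Simulated Annealing via Sobolev Inequalities, *Commun. Math. Phys.*, Vol. **115**, 1988, pp. 553-569.

[10] T. G. Kurtz and J. Swanson, *Finite Markov Chains Coupled to General Markov Processes and an Application to Metastability I*, arXiv:1906.03212.

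[11] N. Levinson, The Asymptotic Nature of Solutions of Linear Systems of Differential Equations, *Duke Math. J.*, Vol. **15**, 1948, pp. 111-126.

[12] M. Rosenlicht, Hardy Fields, *J. Math. Anal. Appl.*, Vol. **93**, 1983, pp. 297-311.

[13] A. Trouvé, Rough Large Deviation Estimates for the Optimal Convergence Speed Exponent of Generalized Simulated Annealing Algorithms, *Ann. Inst. Henri Poincaré, Prob. Stat.*, Vol. **32**, 1996, pp. 299-348.
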